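# Adaptive Conformal Inference Optimally Balances Coverage and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well adaptive conformal inference (ACI) trades local coverage against the stability of its nominal level, compared with levels chosen in hindsight. We measure both quantities on the worst $n$ disjoint time intervals. On every data sequence and for every $n$, the coverage error of ACI is at most twice that of any competitor, plus the competitor's movement divided by the step size, plus one error per interval. It follows that ACI is 3-competitive for a weighted sum of the two costs. No deterministic online method has a smaller ratio, and every linear guarantee for such a method is matched, coefficient by coefficient, by ACI with some fixed step size. Against a competitor evaluated on a finer time scale, we show that randomization lowers the best ratio from 3 to exactly 2.

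## 1 Introduction

A user of online prediction sets typically wants two things. The sets should miss at about the nominal rate during each period of use, and the calibration behind them should not swing without reason. Each goal is easy on its own. A fixed level is perfectly stable, while switching between the empty set and the whole space on a fixed schedule gives nearly perfect coverage frequencies on every interval [5].

The adaptive conformal inference (ACI) method of Gibbs and Candès [10] mediates between these goals through a step size $\gamma$, which those authors describe as trading adaptability against stability. Their experiments also show that its local coverage compares favourably with that of a fixed level. Their distribution-free theorem addresses neither observation, since it gives the same bound on easy and on hard data. It leaves open whether adapting can make local coverage much worse, and whether another update would strike a better balance.

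In this paper we answer both questions without distributional assumptions. Theorem 4.1 compares ACI with an arbitrary sequence of levels, at all time scales at once. Theorem 4.2 shows that no deterministic method can improve on its constants, even one that sees all past scores and is tuned to the time scale of interest. Theorem 5.1 measures what randomization adds.

### 1.1 Adaptive conformal inference

Fix a target miscoverage $\alpha\in(0,1)$. At each time $t\le T$, a score $S_t$ and a non-decreasing quantile function $\hat Q_t$, both fitted to past data, define
$$
\hat C_t(p):=\{y:S_t(X_t,y)\le \hat Q_t(1-p)\},\qquad \mathrm{err}_t(p):=\mathbb 1\{Y_t\notin \hat C_t(p)\}.
$$
The function $\mathrm{err}_t(\cdot)$ is non-decreasing. By convention it equals 0 for $p\le0$ and 1 for $p\ge1$. An *online method* chooses a real level $\hat\theta_t$ before seeing $Y_t$ and reports $\hat C_t(\hat\theta_t)$. ACI starts from $\alpha_1\in[0,1]$ and uses the levels
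$$
\alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathrm{err}_t(\alpha_t)).
$$
These stay in $[-\gamma,1+\gamma]$ [10, Lemma 4.1]. Hence the miscoverage frequency on a window of length $W$ is within $(1+2\gamma)/(\gamma W)$ of $\alpha$. In the stock market experiment of [10], where $\alpha=0.1$, $\gamma=0.005$ and $W=500$, this bound is about $0.4$.

## 2 Measuring adaptability and stability

For a real sequence $f=(f_1,\dots,f_{T+1})$ write $\Delta f_t:=f_{t+1}-f_t$, $\mathrm{TV}(f):=\sum_t|\Delta f_t|$ and $\mathrm{osc}(f):=\max f-\min f$. Its *modulus of variation* [9] is
$$
\|f\|_n:=\max\Big\{\sum_{j=1}^n|f_{v_j}-f_{u_j}|\ :\ 1\le u_1\le v_1\le\dots\le u_n\le v_n\le T+1\Big\}.
$$
We will often use the immediate bound
$$
\|g+e\|_n\le \mathrm{TV}(g)+n\,\mathrm{osc}(e). \tag{1}
$$
Given levels $\theta=(\theta_1,\dots,\theta_{T+1})$, let $E^\theta_t:=\sum_{s<t}(\alpha-\mathrm{err}_s(\theta_s))$ and define
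$$
\mathrm{Gap}_n(\theta):=\|E^\theta\|_n,\qquad \mathrm{Mov}_n(\theta):=\|\theta\|_n .
$$
Suppose an auditor picks $n$ disjoint periods after seeing the data, and adds up the amounts by which their error counts differ from nominal. Then $\mathrm{Gap}_n$ is the largest total the auditor can find. Likewise, $\mathrm{Mov}_n$ is the largest total displacement of the level over $n$ periods. The ratio $T/n$ plays the role of a window length. For ACI we have
$$
\mathrm{Mov}_n(\mathrm{ACI})=\gamma\,\mathrm{Gap}_n(\mathrm{ACI}). \tag{2}
$$

### 2.1 Pricing movement

Let $\lambda>0$ be the number of excess errors that the user considers as costly as a unit change in the level. Set
$$
J_n(\theta):=\mathrm{Gap}_n(\theta)+\lambda\,\mathrm{Mov}_n(\theta),\qquad \mathrm{OPT}_n:=\inf_{\theta}J_n(\theta).
$$
The infimum is over all sequences, chosen with full knowledge of the data. Clipping to $[0,1]$ changes no error and adds no movement, so we take competitors to lie in $[0,1]$.

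A deterministic method, which may depend on $(n,\lambda,T)$, is *$\rho$-competitive* if there is a constant $C$ such that
$$
J_n(\hat\theta)\le\rho\,\mathrm{OPT}_n+C(n+\lambda)
$$
for all $n,\lambda,T$ and all data. The remainder allows a bounded number of errors per period and the cost of a poor initialization. For comparison, $\mathrm{OPT}_n$ can be of order $\min\{T,n\lambda\}$.

We will see that the best step size is $\gamma=1/(2\lambda)$. Thus $\gamma=0.005$ suits a user who equates one excess error with a change of $0.01$ in the level.

### 2.2 Example: comparison with the non-adaptive method

The figures in [10] plot coverage over a sliding window. The average distance of such a curve from its target is
$$
\mathrm{Loc}_W(\theta):=\frac1T\sum_{t=1}^{T-W+1}\Big|\frac1W\sum_{r=t}^{t+W-1}\mathrm{err}_r(\theta_r)-\alpha\Big| .
$$
For integers $1\le w,W\le T$ and $n=\lfloor T/W\rfloor$,
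$$
\mathrm{Loc}_W(\theta)\le \frac{\mathrm{Gap}_n(\theta)}{T}\le \mathrm{Loc}_w(\theta)+\frac{w-1}{W}. \tag{3}
$$
The first inequality follows by grouping the windows according to $t\bmod W$. For the second, let $g_t$ be the average of the $w$ consecutive values of $E^\theta$ starting at $\min\{t,T-w+2\}$. Then $\mathrm{TV}(g)=T\,\mathrm{Loc}_w(\theta)$ and $|E^\theta_t-g_t|\le(w-1)/2$, so (1) applies.

Now take $\alpha_1=\alpha$ and let $\theta\equiv\alpha$ be the non-adaptive method. Theorem 4.1 gives
$$
\mathrm{Gap}_n(\mathrm{ACI})\le2\,\mathrm{Gap}_n(\theta)+n,\qquad\text{and so}\qquad \mathrm{Loc}_W(\mathrm{ACI})\le2\,\mathrm{Loc}_w(\theta)+\frac{2w}{W}.
$$
In this sense adaptation can hurt by at most a factor of two, whatever the data and the step size.

## 3 Related Work

Local guarantees for online conformal methods have mainly come from regret bounds for the pinball loss. Gibbs and Candès [11] and Bhatnagar et al. [7] turn these into local coverage bounds under regularity assumptions on the scores. Liang, Ren and Chen [13] obtain minimax rates under change points and smooth drift. Zaffran et al. [19] study the effect of $\gamma$ on interval length in stationary models, and Sanchela and Anand [17] express the local error of ACI through the drift of its level. To our knowledge, no earlier result bounds the local coverage error of ACI by that of a competitor on an arbitrary sequence.

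Two other trade-offs have been studied recently. Gui, Barber and Ma [12] and Liang, Ren and Chen [14] weigh worst-case long-run coverage against accuracy on i.i.d. data, where ACI is suboptimal. Closest to our question, Romano, Zaffran and Tibshirani [16] show that momentum reduces the second differences of the iterates while essentially preserving the long-run bound. They also note an analogy with switching costs. Our benchmark is instead the best sequence of levels for the realized data.

Several of our ideas come from competitive analysis. For convex losses on the line, Bansal et al. [4] give a 2-competitive algorithm, as well as a memoryless 3-competitive one whose movement is half its loss. The potential in Theorem 4.1 is modelled on their analysis of the latter. Our lower bounds adapt the classical two-state arguments for ratio 3 [8, 15] and for ratio 2 [1, 3]. The tilted work function in Section 5 also underlies Sellke's functional Steiner point [18].

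These results concern sums of non-negative per-round losses, and coverage error is not such a sum. Errors and non-errors must cancel over periods chosen afterwards, and the dependence on the level is neither convex nor continuous. Most of our work goes into bridging this difference.

## 4 Coverage and stability guarantees

### 4.1 A distribution-free oracle inequality

We begin by showing that (1) is tight for a suitable decomposition. Statements of this type are familiar in interpolation theory [6]. We need the exact constant and so include a proof. Throughout, $u_+:=\max\{u,0\}$ and $u_-:=\max\{-u,0\}$.

**Lemma 4.1.** *For every $f$ and $n$ there is a decomposition $f=g+e$ with $\|f\|_n=\mathrm{TV}(g)+2n\|e\|_\infty$, where $\|e\|_\infty:=\max_t|e_t|$.*

**Proof:** Write $\mathrm{TV}(f-e)=\max_{s\in[-1,1]^T}\sum_ts_t\Delta(f-e)_t$ and set $s_0=s_{T+1}=0$. Summation by parts and linear programming duality give
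$$
\min_e\{\mathrm{TV}(f-e)+2n\|e\|_\infty\}=\max\Big\{\sum_{t=1}^Ts_t\Delta f_t:\ |s_t|\le1,\ \sum_{t=1}^{T+1}|s_t-s_{t-1}|\le2n\Big\}.
$$
By (1) the left side is at least $\|f\|_n$.

For the converse take a feasible $s$. Write $s_t=P_t-R_t$, where $P_t$ and $R_t$ are the total upward and downward movement of $s$ up to time $t$. Then $P_{T+1}=R_{T+1}\le n$. With $\xi$ uniform on $[0,1)$, put
$$
\hat s_t:=\lfloor P_t+\xi\rfloor-\lfloor R_t+\xi\rfloor .
$$
This sequence has mean $s$, takes values in $\{-1,0,1\}$, vanishes at both ends and has total variation at most $2n$. It therefore has at most $n$ maximal runs on which it is a non-zero constant. Hence $\sum_t\hat s_t\Delta f_t\le\|f\|_n$, and taking expectations finishes the proof. $\square$

**Theorem 4.1.** *For all data, all $\gamma>0$, all $n,T\in\mathbb N$ and every sequence $\theta$,*
$$
\mathrm{Gap}_n(\mathrm{ACI})\le2\,\mathrm{Gap}_n(\theta)+\frac{\mathrm{Mov}_n(\theta)+|\alpha_1-\theta_1|}{\gamma}+n. \tag{4}
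$$

The idea is that whenever ACI and the competitor disagree about an error, ACI steps towards the competitor. We use Lemma 4.1 to strip the small fluctuations from the competitor, and then track the distance from ACI to a band just wide enough to contain them.

**Proof:** Let $x_t:=\alpha_t/\gamma$ and $y_t:=\theta_t/\gamma$, so that $\mathrm{Gap}_n(\mathrm{ACI})=\|x\|_n$. Decompose $E^\theta=g+e$ and $y=h+r$ as in Lemma 4.1, and set $b:=\|e\|_\infty+\|r\|_\infty$. The sequence $z:=x-e$ satisfies
$$
z_{t+1}=z_t+\Delta g_t+k_t,\qquad k_t:=\mathrm{err}_t(\theta_t)-\mathrm{err}_t(\alpha_t).
$$
If $k_t=1$, then $x_t<y_t$ by monotonicity and $x_{t+1}=x_t+\alpha$. If $k_t=-1$, then $x_t>y_t$ and $x_{t+1}=x_t+\alpha-1$. Since $z_{t+1}-h_t=x_{t+1}-y_t-e_{t+1}+r_t$, we find that
$$
k_t=1\implies z_{t+1}-h_t<\alpha+b,\qquad k_t=-1\implies z_{t+1}-h_t>\alpha-1-b. \tag{5}
$$
Let $\Pi$ be the projection onto $[\alpha-1-b,\alpha+b]$ and let $d(u):=u-\Pi(u)$. Both functions are non-decreasing and 1-Lipschitz. Define
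$$
V(z,h):=h+d(z-h)=z-\Pi(z-h),\qquad\Phi(z,h):=|d(z-h)|.
$$
We pass from $(z_t,h_t)$ to $(z_{t+1},h_{t+1})$ in three moves, and bound $|\Delta V|+\Delta\Phi$ for each.

1. *Add $\Delta g_t$ to $z$.* Both $V$ and $\Phi$ are 1-Lipschitz in $z$, so the sum is at most $2|\Delta g_t|$.
2. *Add $k_t$ to $z$.* If $k_t=1$, then $d(z-h)$ does not decrease and by (5) is non-positive after the move. So $\Phi$ falls by exactly as much as $V$ rises, and the sum is zero. The case $k_t=-1$ is symmetric.
3. *Add $\Delta h_t$ to $h$.* The sum is at most $|\Delta\Pi|+|\Delta d|$. This equals $|\Delta h_t|$, because $\Pi$ and $d$ are non-decreasing and add up to the identity.

Write $V_t:=V(z_t,h_t)$. Summing over $t$ and using $\Phi\ge0$ gives
$$
\mathrm{TV}(V)\le2\,\mathrm{TV}(g)+\mathrm{TV}(h)+\Phi(z_1,h_1).
$$
Since $r_1-e_1$ lies in the band, $\Phi(z_1,h_1)\le|x_1-y_1|$. Finally, $x_t-V_t=e_t+\Pi(z_t-h_t)$ has oscillation at most $4\|e\|_\infty+2\|r\|_\infty+1$. By (1),
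$$
\|x\|_n\le2\big(\mathrm{TV}(g)+2n\|e\|_\infty\big)+\big(\mathrm{TV}(h)+2n\|r\|_\infty\big)+|x_1-y_1|+n,
$$
which is (4). $\square$

Combining (4) with (2) gives the following.

**Corollary 4.1.** *ACI with $\gamma=s/\lambda$ is $(1+s)\max\{2,1/s\}$-competitive. In particular, for $\gamma=1/(2\lambda)$ we have, simultaneously for all $n$ and $T$,*
$$
J_n(\mathrm{ACI})\le3\,\mathrm{OPT}_n+\tfrac32n+3\lambda .
$$

The proof of Theorem 4.1 used only the monotonicity of $\mathrm{err}_t(\cdot)$, and it allows any real competitor. After a change of sign it therefore applies to quantile tracking [2], even with unbounded scores.

It also covers momentum. Suppose that $\alpha_{t+1}=\alpha_t+\gamma m_t$, where $m_0=0$, $m_t=\beta m_{t-1}+(1-\beta)(\alpha-\mathrm{err}_t(\alpha_t))$ and $\beta\in[0,1)$. Put $\xi_t:=\gamma\beta m_{t-1}/(1-\beta)$. Then $\alpha_t+\xi_t$ is the ACI sequence for the functions $\mathrm{err}_t(\cdot-\xi_t)$. Comparing it with $\theta+\xi$ and using $\mathrm{osc}(m)\le1$ yields (4) with the last term replaced by $n/(1-\beta)$.

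### 4.2 Optimality among deterministic methods

One may ask whether the optimality of a method depends on the decision to add the two costs. To treat them separately, call non-negative numbers $(c_{11},c_{12},c_{21},c_{22})$ *achievable* if some deterministic method and some constant $C$ satisfy
$$
\begin{aligned}
\mathrm{Gap}_n(\hat\theta)&\le c_{11}\mathrm{Gap}_n(\theta)+c_{12}\,\lambda\mathrm{Mov}_n(\theta)+C(n+\lambda),\\
\lambda\mathrm{Mov}_n(\hat\theta)&\le c_{21}\mathrm{Gap}_n(\theta)+c_{22}\,\lambda\mathrm{Mov}_n(\theta)+C(n+\lambda)
\end{aligned} \tag{6}
$$
for all $n,\lambda,T$, all data and all competitors $\theta$. As before, the method may depend on $(n,\lambda,T)$.

**Theorem 4.2.** *For every $\alpha\in(0,1)$ the following hold.*

1. *No deterministic method is $\rho$-competitive with $\rho<3$.*
2. *The coefficients in (6) are achievable if and only if $c_{11}\ge2$, $c_{22}\ge1$ and $c_{12}c_{21}\ge2$. In that case they are achieved by ACI with $\gamma=1/(c_{12}\lambda)$.*

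The proof rests on the following construction. Let $\kappa:=\min\{\alpha,1-\alpha\}$.

**Lemma 4.2.** *Fix $T$, $n\le N$ and a deterministic method. There are data, competitors $\theta',\theta''$, and numbers $G\ge0$ and $m\in\{1,\dots,n\}$ such that $G\ge\kappa T$ or $m=n$, and*
$$
\begin{aligned}
\mathrm{Gap}_n(\hat\theta)&\ge G,&\mathrm{Gap}_N(\theta')&\le G/2+2N,&\mathrm{Gap}_N(\theta'')&\le N,\\
\mathrm{Mov}_n(\hat\theta)&\ge m/2-1,&\mathrm{Mov}_N(\theta')&=0,&\mathrm{Mov}_N(\theta'')&\le m/2 .
\end{aligned}
$$

**Proof:** Take constant covariates and $S_t(x,y)=y$. Let $\hat Q_t(1-p)$ equal $2$, $1$ and $0$ for $p$ in $(0,\frac14]$, $(\frac14,\frac34)$ and $[\frac34,1)$ respectively. Let $\omega_t:=\lfloor\alpha t\rfloor-\lfloor\alpha(t-1)\rfloor\in\{0,1\}$. On any interval, the sum of $\omega_t-\alpha$ is less than 1 in absolute value. We use three kinds of rounds.

- In a *down* round, $Y_t=2+\omega_t$. Every level above $\frac14$ errs, and $\mathrm{err}_t(\frac14)=\omega_t$.
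- In an *up* round, $Y_t=\omega_t$. No level below $\frac34$ errs, and $\mathrm{err}_t(\frac34)=\omega_t$.
- In a *neutral* round, $Y_t=3\omega_t$, so $\mathrm{err}_t(\frac14)=\mathrm{err}_t(\frac34)=\omega_t$.

As the method is deterministic, we may choose round $t$ knowing $\hat\theta_t$. Odd phases consist of down rounds and last as long as $\hat\theta_t>\frac14$. Even phases consist of up rounds and last as long as $\hat\theta_t<\frac34$. The first round violating the condition opens the next phase, so the first phase may be empty. After $n$ phases all rounds are neutral.

Let $m$ be the number of phases begun by time $T$. Let $G_j$ be the length of phase $j$, multiplied by $1-\alpha$ for odd $j$ and by $\alpha$ for even $j$, and put $G:=\sum_jG_j$. If $m<n$ the phases cover all rounds, so $G\ge\kappa T$. The method's error count in phase $j$ is off by $G_j$. Its level moves by at least $\frac12$ between the starts of phases $j$ and $j+1$ for $2\le j<m$. This gives the bounds for $\hat\theta$.

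Let $\theta''$ equal $\frac14$ in odd phases and $\frac34$ in even phases, and stay constant afterwards. Its errors are exactly $\omega_t$, which gives its bounds. The errors of the constant level $\frac14$ differ from $\omega_t$ only in even phases, and at most $G_j+1$ times in phase $j$. The same holds for $\frac34$ with odd phases. By (1), the better of these two constants has $\mathrm{Gap}_N\le(G+m)/2+N$, and we take it as $\theta'$. $\square$

Put $M:=\lambda m/2$. Since $3\,\mathrm{OPT}_N\le2J_N(\theta')+J_N(\theta'')$, the lemma gives
$$
J_n(\hat\theta)\ge G+M-\lambda,\qquad3\,\mathrm{OPT}_N\le G+M+5N,\qquad G+M\ge\min\{\kappa T,n\lambda/2\}. \tag{7}
$$

**Proof of Theorem 4.2:** Let $n=N=\lambda\to\infty$ with $T=n^2$. Then $G+M\ge\kappa n^2$, while all remainders are $O(n)$. The first claim now follows from (7).

For the second, pass to a subsequence along which $(G,M)/(G+M)\to(u,v)$, where $u+v=1$. Applying (6) to $\theta'$ and $\theta''$ gives
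$$
u\le c_{11}u/2,\qquad v\le c_{21}u/2,\qquad u\le c_{12}v,\qquad v\le c_{22}v .
$$
The middle two inequalities force $u,v>0$ and $c_{12}c_{21}\ge2$. The outer two then give $c_{11}\ge2$ and $c_{22}\ge1$. Conversely, by (2) and (4), ACI with $\gamma=1/(c_{12}\lambda)$ achieves $(2,c_{12},2/c_{12},1)$. $\square$

If the construction is run against ACI itself, with $T$ large, then $m=n$ and $1/(2\gamma)\le G_j\le1/(2\gamma)+2$ for $j\ge2$. Letting $n\to\infty$ and $\gamma\to0$ shows that the ratio in Corollary 4.1 is exact for every $s$. So $s=1/2$ is the only optimal choice.

### 4.3 Performance under random drift

Suppose that there are random levels $\alpha^*_t\in[0,1]$ for which $\mathrm{err}_t(\alpha_t^*)-\alpha$ is a martingale difference sequence. This includes the optimal levels in the hidden Markov model of [10]. We do not require stationarity, independence, or bounds on the score densities, and $S_t$ and $\hat Q_t$ may be refitted at every step.

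**Proposition 4.1.** *For $W\le T$ and $n=\lfloor T/W\rfloor$,*
$$
\mathbb E[\mathrm{Loc}_W(\mathrm{ACI})]\le4\sqrt{\frac{\alpha(1-\alpha)}{W}}+\frac1W+\frac{1+\mathbb E[\mathrm{Mov}_n(\alpha^*)]}{\gamma T}.
$$

**Proof:** We claim that any martingale $Z$ with $\Sigma:=\sum_t\mathbb E[(\Delta Z_t)^2]<\infty$ satisfies
$$
\mathbb E\|Z\|_n\le2\sqrt{n\Sigma}. \tag{8}
$$
Fix $c>0$ and set $q_1=0$. Write $q_t+\Delta Z_t=q_{t+1}+o_t$, where $q_{t+1}$ is the projection of the left side onto $[-c/2,c/2]$. Then $(q_t+\Delta Z_t)^2\ge q_{t+1}^2+c|o_t|$. Taking expectations and summing gives $\sum_t\mathbb E|o_t|\le\Sigma/c$. By (1), $\mathbb E\|Z\|_n\le\Sigma/c+nc$, and optimizing over $c$ proves (8).

Now apply (8) to $Z=E^{\alpha^*}$, for which $\Sigma=\alpha(1-\alpha)T$, and combine it with (3) and (4). $\square$

The first two terms are of the size of Bernoulli fluctuations and do not involve $\gamma$. For the parameters of Section 1.1 they sum to about $0.056$.

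The last term charges only for drift that is visible at scale $W$, which can be much less than the path length $\sum_t|\Delta\alpha_t^*|$. For instance, let $\alpha_t^*$ be a symmetric random walk with steps $\pm\delta$, folded into a subinterval of $[0,1]$ by reflection. Folding is 1-Lipschitz, so (8) gives
$$
\mathbb E[\mathrm{Loc}_W(\mathrm{ACI})]\le\frac{4\sqrt{\alpha(1-\alpha)}+2\delta/\gamma}{\sqrt W}+\frac1W+\frac1{\gamma T}.
$$
In the long run, any $\gamma\ge\delta$ therefore gives the Bernoulli rate at every window length. Using the path length instead would leave a term $\delta/\gamma$ that does not decay with $W$.

## 5 Impact of randomization on the performance

The construction in Lemma 4.2 has to know where the method is. A randomized method can hide its position, provided that the data are fixed in advance and the cost is averaged over the method's randomness.

Our result here evaluates the competitor on $N$ periods, with $N$ much larger than $n$. This is a weaker benchmark, since $\mathrm{OPT}_N\ge\mathrm{OPT}_n$. Even so, deterministic methods gain nothing from it.

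**Theorem 5.1.** *For all $n\le N\le T$ and $\lambda>0$ there is a randomized online method such that, on every fixed data sequence,*
$$
\mathbb E[J_n(\hat\theta)]\le2\,\mathrm{OPT}_N+28\,T\sqrt{n/N}+14\lambda . \tag{9}
$$
*Moreover, let $T\to\infty$ with $n=o(N)$, $N=o(T)$, $\lambda=o(T)$ and $T=o(n\lambda)$. Then the smallest $\rho$ for which some method satisfies*
$$
\mathbb E[J_n(\hat\theta)]\le\rho\,\mathrm{OPT}_N+o(T)
$$
*uniformly over the data is 3 for deterministic methods and 2 for randomized methods.*

The method first filters the errors of each level on a grid through a buffer. This turns coverage error into a per-round loss that is unimodal in the level, though not convex. It then selects a small cell of levels by minimizing a randomly tilted cumulative cost, and uses feedback inside that cell. The proof is in the Appendix.

## 6 Discussion

Among deterministic methods, ACI gives the best possible linear trade-off between local coverage and stability. It does so at all time scales, while storing one number and observing one bit per round.

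Several questions remain. We do not know whether a randomized method can reach ratio 2 when $N=n$, or when it observes only its own errors. Our remainder of order $n$ makes the guarantees uninformative about jitter from one step to the next, which is the scale at which momentum helps [16]. Our criterion also says nothing about the size of the prediction sets. Finally, the proofs rely on the levels being totally ordered, so group-conditional versions would need a new argument.

## References

[1] S. Albers and J. Quedenfeld. Optimal algorithms for right-sizing data centers. *SPAA*, 2018.

[2] A. N. Angelopoulos, E. J. Candès and R. J. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.

[3] A. Antoniadis and K. Schewior. A tight lower bound for online convex optimization with switching costs. *WAOA*, 2017.

[4] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. *APPROX*, 2015.

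[5] O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam and A. Roth. Practical adversarial multivalid conformal prediction. *NeurIPS*, 2022.

[6] J. Bergh and J. Peetre. On the spaces $V_p$ $(0<p\le\infty)$. *Boll. Un. Mat. Ital.*, 1974.

[7] A. Bhatnagar, H. Wang, C. Xiong and Y. Bai. Improved online conformal prediction via strongly adaptive online learning. *ICML*, 2023.

[8] A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 1992.

[9] Z. A. Chanturiya. The modulus of variation of a function and its application in the theory of Fourier series. *Soviet Math. Dokl.*, 1974.

[10] I. Gibbs and E. J. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021. arXiv:2106.00170.

[11] I. Gibbs and E. J. Candès. Conformal inference for online prediction with arbitrary distribution shifts. *JMLR*, 2024.

[12] Y. Gui, R. F. Barber and C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

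[13] J. Liang, Z. Ren and Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.

[14] J. Liang, Z. Ren and Y. Chen. Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565, 2026.

[15] M. Manasse, L. McGeoch and D. Sleator. Competitive algorithms for server problems. *J. Algorithms*, 1990.

[16] J. V. Romano, M. Zaffran and R. J. Tibshirani. Momentum smooths the path to gradient equilibrium. arXiv:2611.40286, 2026.

[17] M. Sanchela and P. Anand. Local matters: calibration requirements in online conformal forecasting. arXiv:2611.37953, 2026.

[18] M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

[19] M. Zaffran, O. Féron, Y. Goude, J. Josse and A. Dieuleveut. Adaptive conformal predictions for time series. *ICML*, 2022.

## A Appendix

### A.1 The randomized method

Let $w:=T/N\ge1$ and $\ell:=T/\sqrt{nN}\ge w$. If $\lambda<2\ell$, then ACI with $\gamma=1$ stays in $[-1,2]$. It therefore has $J_n\le3n(1+\lambda)\le9n\ell=9T\sqrt{n/N}$, which proves (9).

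Otherwise put $K:=\lfloor\lambda/(2\ell)\rfloor$ and $L:=\lambda/K$, so that
$$
2w\le2\ell\le L\le\min\{4\ell,\lambda\}.
$$
For $i\in\{0,\dots,K\}$, *cell* $i$ is the interval with endpoints $p_i^\pm:=(i\pm1)/K$.

**Algorithm 1.** Draw $U$ uniformly from $[-1,1]$, and set $Q_1\equiv0$, $\Psi_1\equiv0$ and $q_1=0$. At each time $t$:

1. Let $i_t$ be the smallest minimizer of $\Psi_t(i)-ULi$. If the cell has changed, reset $q_t$ to 0.
2. Use the level $\hat\theta_t=p^-_{i_t}$ if $q_t>0$, and $\hat\theta_t=p^+_{i_t}$ otherwise.
3. Observe $Y_t$. For every endpoint $p$ write $Q_t(p)+\mathrm{err}_t(p)-\alpha=Q_{t+1}(p)+o_t(p)$, where $Q_{t+1}(p)$ is the projection of the left side onto $[-w/2,w/2]$.
4. Set $\sigma_t(i):=o_t(p_i^-)_+-o_t(p_i^+)_-$ and $f_t(i):=|\sigma_t(i)|$, and update
$$
q_{t+1}:=q_t+\mathrm{err}_t(\hat\theta_t)-\alpha-\sigma_t(i_t),\qquad\Psi_{t+1}(i):=\min_j\{\Psi_t(j)+f_t(j)+L|i-j|\}.
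$$

By induction, $Q_t(p)$ and $o_t(p)\in[-\alpha,1-\alpha]$ are non-decreasing in $p$. So $\sigma_t(i)$ is the point of $[o_t(p_i^-),o_t(p_i^+)]$ nearest to zero, and
$$
f_t(i)=o_t(p_i^-)_++o_t(p_i^+)_-\in[0,1]. \tag{10}
$$
The first term in (10) is non-decreasing in $i$ and the second is non-increasing. By dynamic programming,
$$
\Psi^*:=\min_i\Psi_{T+1}(i)=\min_{j_1,\dots,j_{T+1}}\Big\{\sum_tf_t(j_t)+L\,\mathrm{TV}(j)\Big\}.
$$

### A.2 The upper bound

The proof of (9) uses three lemmas. The first two relate the losses $f_t$ to the true costs of the method and of the competitor.

**Lemma A.1.** $J_n(\hat\theta)\le\sum_tf_t(i_{t+1})+(L+3w)\mathrm{TV}(i)+4nL$.

**Proof:** Between resets, $q_t$ changes by at most 1 per round. A run of rounds with $q_t>0$ thus starts from a value of at most 1. During the run the level is a fixed lower endpoint $p^-$, and $\sigma_t(i_t)\ge o_t(p^-)$ gives $\Delta q_t\le\Delta Q_t(p^-)$. Hence $q_t\le w+1$ at all times, including just before a reset. Symmetrically, $q_t\ge-w-1$.

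Now $-E^{\hat\theta}_t$ is the sum of $q_t$, of $\sum_{s<t}\sigma_s(i_s)$, and of the values discarded at resets so far. Also $\lambda\hat\theta_t=Li_t\pm L$. Two applications of (1) give
$$
J_n(\hat\theta)\le\sum_tf_t(i_t)+(L+w+1)\mathrm{TV}(i)+2n(L+w+1).
$$
To conclude, use $f_t(i_t)\le f_t(i_{t+1})+|\Delta i_t|$ and $1\le w\le L/2$. $\square$

**Lemma A.2.** $\Psi^*\le(1+6w/L)\,\mathrm{OPT}_N+3L$.

**Proof:** A constant level has $J_N\le T$, so it suffices to consider competitors $\theta$ with $J_N(\theta)\le T$. Apply Lemma 4.1 with $N$ to write $E^\theta=g+e$ and $\lambda\theta=h+r$. Then $\mathrm{TV}(g)+\mathrm{TV}(h)\le J_N(\theta)$ and $\|e\|_\infty,\|r\|_\infty\le w/2$.

We first build a path of cells. Interpolate $h$ linearly and start $j$ at an integer nearest to $K\theta_1$. Move $j$ one unit towards $h/L$ whenever $|h-Lj|$ reaches $L-w/2$. Then $\theta_t$ always lies in cell $j_t$. Since $h\in[-w/2,\lambda+w/2]$, the path stays in $\{0,\dots,K\}$. After each move $|h-Lj|=w/2$, so the number of moves is
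$$
m\le1+\mathrm{TV}(h)/(L-w).
$$

Next consider a stay in one cell, with lower endpoint $p^-$, and let $P_t:=Q_t(p^-)+e_t\in[-w,w]$. Since $\mathrm{err}_t(p^-)\le\mathrm{err}_t(\theta_t)$,
$$
P_{t+1}+o_t(p^-)\le P_t-\Delta g_t .
$$
If $o_t(p^-)>0$, then $Q_{t+1}(p^-)=w/2$ and so $P_{t+1}\ge0$. Likewise, $o_t(p^-)<0$ implies $P_{t+1}\le0$. Taking positive parts therefore gives
$$
(P_{t+1})_++o_t(p^-)_+\le(P_t)_++(\Delta g_t)_- .
$$
Summing over the stay, $\sum o_t(p^-)_+\le w+\sum(\Delta g_t)_-$. The same argument at the upper endpoint gives $\sum o_t(p^+)_-\le w+\sum(\Delta g_t)_+$. There are at most $m+1$ stays, so by (10),
$$
\Psi^*\le\mathrm{TV}(g)+2w(m+1)+Lm\le\mathrm{TV}(g)+\frac{L+2w}{L-w}\mathrm{TV}(h)+L+4w .
$$
The claim follows from $w\le L/2$. $\square$

**Lemma A.3.** *Both $\mathbb E\sum_tf_t(i_{t+1})$ and $L\,\mathbb E[\mathrm{TV}(i)]$ are at most $\Psi^*+\lambda$.*

**Proof:** For $s\in[0,1]$ and $u\in[-1,1]$ let
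$$
H_{t,s}(u):=\min_i\{\Psi_t(i)+sf_t(i)-uLi\},
$$
and let $i_{t,s}(u)$ be the smallest minimizer, so that $i_t=i_{t,0}(U)$. The minimizer is non-decreasing in $u$, and $H'_{t,s}(u)=-Li_{t,s}(u)$ for all but finitely many $u$.

Since $\min_i\{L|i-j|-uLi\}=-uLj$, we have $H_{t,1}=H_{t+1,0}$. Hence $i_{t+1}=i_{t,1}(U)$ almost surely. Let $D_t:=H_{t,1}-H_{t,0}$. Telescoping and using $LK=\lambda$ gives
$$
\sum_tD_t(u)=H_{T+1,0}(u)-H_{1,0}(u)\le\Psi^*+\lambda\qquad\text{for all }u\in[-1,1]. \tag{11}
$$
Substituting $i_{t,1}(u)$ into the minimum that defines $H_{t,0}(u)$ shows that $f_t(i_{t,1}(u))\le D_t(u)$. Together with (11) this proves the first bound.

For the second, note that $H_{t,s}(u)$ is a minimum of finitely many affine functions of $s$, so
$$
D_t(u)=\int_0^1f_t(i_{t,s}(u))\,ds .
$$
By (10), the integrand is, as a function of $u$, the sum of a non-decreasing and a non-increasing function, both non-negative. Its total variation on $[-1,1]$ is therefore at most the sum of its values at $-1$ and $1$. Integrating over $s$, we obtain
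$$
L\,\mathbb E|i_{t+1}-i_t|=\frac12\int_{-1}^1|D_t'(u)|\,du\le\frac{D_t(-1)+D_t(1)}2 .
$$
Sum over $t$ and apply (11). $\square$

Combining the three lemmas, and using $2w\le L\le\lambda$ and $\mathrm{OPT}_N\le T$, we get
$$
\begin{aligned}
\mathbb E[J_n(\hat\theta)]&\le\Big(2+\frac{3w}L\Big)\Big[\Big(1+\frac{6w}L\Big)\mathrm{OPT}_N+4\lambda\Big]+4nL\\
&\le2\,\mathrm{OPT}_N+\frac{24wT}L+4nL+14\lambda .
\end{aligned}
$$
Since $2\ell\le L\le4\ell$, the two middle terms add up to at most $28T\sqrt{n/N}$. This proves (9).

### A.3 The lower bounds

We now work in the asymptotic regime of Theorem 5.1. Ratios 3 and 2 are attained by Corollary 4.1 and (9). For a deterministic method and $0\le\rho<3$, (7) provides data on which
$$
J_n(\hat\theta)-\rho\,\mathrm{OPT}_N\ge(1-\rho/3)\kappa T-o(T).
$$
It remains to rule out $\rho\in(0,2)$ for randomized methods. Put $\delta:=(2-\rho)/4$.

*The data.* Choose integers $r\to\infty$ slowly enough that $h:=\lambda/(2r)\ge T/n$. Using the rounds of Lemma 4.2, a *down block* consists of $\lceil h/(1-\alpha)\rceil$ down rounds and an *up block* of $\lceil h/\alpha\rceil$ up rounds. We play $B:=\lfloor T/\lceil h/\kappa\rceil\rfloor\le n$ blocks, followed by neutral rounds. Note that $hB=\kappa T+o(T)$.

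Say that the method is *high* at time $t$ if its most recent level outside $(\frac14,\frac34)$, up to and including $\hat\theta_t$, was at least $\frac34$. Otherwise say that it is *low*. Let $\pi_k$ be the probability that it is high at the start of block $k$. This number depends only on the earlier blocks.

Starting from $d_1=0$, define
$$
\nu_k:=\frac12+\frac{(1-2\delta)d_k}{2r}\in[\delta,1-\delta].
$$
If $\pi_k>\nu_k$, play a down block and set $d_{k+1}:=\max\{d_k-1,-r\}$. Otherwise play an up block and set $d_{k+1}:=\min\{d_k+1,r\}$. This defines a non-random data sequence. Call block $k$ *active* if $d_{k+1}\ne d_k$, and let $A$ be the number of active blocks.

*The competitor.* Consider paths in $\{\frac14,\frac34\}$ that are constant on blocks. Charge $h$ for spending a down block at $\frac34$ or an up block at $\frac14$, and $\lambda/2=rh$ for a switch. Let $\psi_k(p)$ be the least charge of a path that is at $p$ when block $k$ starts.

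By induction, $\psi_k(\frac14)-\psi_k(\frac34)=hd_k$, and $\psi_k(\frac14)+\psi_k(\frac34)$ rises by $h$ in active blocks and is otherwise unchanged. Some path thus has total charge at most $hA/2$. In a charged block its errors differ from $\omega_t$ at most $h+2$ times, and elsewhere they agree with $\omega_t$. Therefore
$$
\mathrm{OPT}_N\le hA/2+2B+N=hA/2+o(T). \tag{12}
$$

*The method.* Let $m\le B$ count the blocks in which the method switches between high and low, including a switch at the time just after the block ends. Then
$$
\lambda\mathrm{Mov}_n(\hat\theta)\ge rh(m-1),\qquad\mathbb E[m]\ge\sum_k|\pi_{k+1}-\pi_k| .
$$
A down block spent entirely high, or an up block spent entirely low, contributes at least $h$ to $\mathrm{Gap}_n$. Hence
$$
\mathbb E[J_n(\hat\theta)]\ge h\Big[\sum_{k\text{ down}}\pi_k+\sum_{k\text{ up}}(1-\pi_k)\Big]+(r-1)h\sum_k|\pi_{k+1}-\pi_k|-rh. \tag{13}
$$

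Each inactive block contributes at least $\delta$ to the bracket. All but at most $r$ of the active blocks can be paired, matching a step of the counter from $d$ to $d-1$ with a step from $d-1$ to $d$. Since $\nu$ increases with $d$, each pair contributes at least 1. So the bracket is at least $\delta(B-A)+(A-r)/2$.

Moreover, $\nu_k$ never steps towards $\pi_k$, which gives
$$
|\pi_{k+1}-\nu_{k+1}|\ge|\pi_k-\nu_k|+|\nu_{k+1}-\nu_k|-|\pi_{k+1}-\pi_k| .
$$
Summing over $k$ yields $\sum_k|\pi_{k+1}-\pi_k|\ge(1-2\delta)A/(2r)-1$.

We insert both estimates into (13). Since $rh=o(T)$ and $r\to\infty$,
$$
\mathbb E[J_n(\hat\theta)]\ge\delta h(B-A)+(1-\delta)hA-o(T).
$$
Finally, $1-\delta-\rho/2=\delta$, so by (12),
$$
\mathbb E[J_n(\hat\theta)]-\rho\,\mathrm{OPT}_N\ge\delta hB-o(T)=\delta\kappa T-o(T).
$$
This completes the proof of Theorem 5.1. $\square$
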